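# Subpolynomial Acceleration of Nonsmooth Compact Fixed-Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contractions in an arbitrary Banach space that are compositions of a Lipschitz map with a map whose difference quotients form a totally bounded set. Compositions of integral operators and nonsmooth substitution operators are of this type. Picard iteration needs on the order of $\kappa=1/(1-c)$ steps per digit, where $c$ is the contractivity constant. We give a globally convergent method that needs $\exp(O(\sqrt{\log\kappa\,\log\log\kappa}))$ function evaluations and vector operations per digit. The implied constant depends only on a packing number of the difference quotients, and no differentiability is used. The method requires the two factors of the map, the norms, and bounds for $c$ and the packing number. For maximum-norm contractions whose differences oscillate little on the cells of a finite partition, a second method needs only polylogarithmically many evaluations in $\kappa$. These are complexity results in exact arithmetic, and their constants are large.

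**Key words.** nonsmooth equations, compact fixed-point problems, Anderson acceleration, integral equations, complexity, centerpoints

**AMS subject classifications.** 65J15, 65H10, 47H09, 45G10

## 1. Introduction

We prove that a uniform form of compactness is enough to accelerate a contractive fixed-point iteration, with no smoothness and in any Banach space.

Bian, Chen, and Kelley [5] analyzed Anderson acceleration [1] for compositions of integral operators and pointwise nonsmooth functions, in $L^2$ and in the maximum norm. They assume that the region of nonsmoothness has small measure near the solution, and they conclude that the method is locally no slower than Picard iteration. Their computations show much more: in one example the observed r-factor falls from about $0.89$ to about $0.2$. This raises the question of whether such problems can be solved with a guarantee that is substantially better than Picard's.

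For smooth problems one would appeal to the clustered spectrum of a compact derivative [7]. A nonsmooth map need not have a linearization, and a Banach space has no orthogonality. We show that neither is needed. Under Assumptions 1.1 and 1.2 below, the work per digit can be reduced from $\kappa=1/(1-c)$ to $\kappa^{o(1)}$, from every initial iterate (Theorem 2.1). For the integral equations in section 3 the bound is independent of the mesh and of the set where the nonlinearity is nonsmooth. Theorem 2.6 gives a polylogarithmic bound for a class of problems in the maximum norm.

Our methods are not Anderson($m$), and we make no new claim about that iteration. The results concern the intrinsic cost of the problems.

### 1.1. Notation and problem setting

We solve $u=G(u)$ and write $F(u)=G(u)-u$. Logarithms are to base 2, and $C$ denotes an absolute constant.

**Assumption 1.1.** $B$ is a nonempty closed convex subset of a real Banach space $X$, and $G:B\to B$ is a contraction with constant $c\in(0,1)$ and fixed point $u^*$.

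**Assumption 1.2.** $G=\Phi\circ\Psi$, where $V$ is a normed space, $\Psi:B\to V$, and $\Phi:V\to B$ has Lipschitz constant at most 1. There is an integer $N\ge2$ such that
$$
K=\left\{\frac{\Psi(u)-\Psi(v)}{r}\ :\ u,v\in B,\ r>0,\ \|u-v\|\le r\right\}
$$
contains at most $N$ points with mutual distances greater than $1/4$.

Such an $N$ exists if $K$ is totally bounded. It also exists if $\Psi$ is the sum of a map with totally bounded difference quotients and a map with Lipschitz constant less than $1/8$. So Assumption 1.2 resembles the splitting in [5], with compactness in place of smoothness. Neither hypothesis implies the other.

Any finite Lipschitz constant for $\Phi$ can be absorbed into the norm of $V$. If $G$ itself has totally bounded difference quotients, we can take $\Psi=G$ and let $\Phi$ be a Lipschitz retraction onto $B$. This is the identity when $B=X$, and the radial retraction when $B$ is a ball.

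An *operation* is an evaluation of $\Psi$ or $\Phi$, a linear combination of two vectors, a norm evaluation, or a scalar operation. Arithmetic is exact. We set
$$
\kappa=\frac1{1-c},\qquad L=\log(4\kappa),\qquad d=\lceil\log N\rceil .
$$
For $0<\varepsilon<1$, we call $u$ an *$\varepsilon$-solution* from $u_0$ if
$$
\|u-u^*\|\le\varepsilon\|u_0-u^*\|\quad\text{and}\quad\|F(u)\|\le\varepsilon\|F(u_0)\|.
$$
We will often use
$$
\kappa^{-1}\|u-u^*\|\le\|F(u)\|\le2\|u-u^*\|. \tag{1.1}
$$
In particular, $u$ is an $\varepsilon$-solution if $\|u-u^*\|\le\varepsilon\|F(u_0)\|/2$.

### 1.2. Previous results

#### 1.2.1. Anderson acceleration

The local theory in [5, 9, 22] gives the r-factor $c$ for smooth maps and for the nonsmooth maps of [5], assuming bounded coefficients when $m>1$. Composite max problems are treated in [4], and a globalization in [6]. Quartz, Liu, and De Sterck [17] showed that in Hilbert space Anderson(1) converges globally for all contractions with constant $c$ exactly when $c<(3+2\sqrt5)/11$. They also showed that Anderson($m$), $m\ge2$, can diverge for every $c$. None of these results gives a global bound that grows more slowly than $\kappa$.

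#### 1.2.2. Complexity of contractions

Without further structure, order $\kappa$ evaluations are necessary, even in Hilbert space [16]. Some dependence on $N$ is therefore unavoidable. The standard example is $G(u)=e_1+cSu$ on $\mathbb R^n$ with the maximum norm, where $S$ is the forward shift and $u_0=0$. After $j<n$ evaluations, a method that stays in the span of its residuals has error at least $c^j\|u^*\|$.

In finite dimension, bounds polylogarithmic in $\kappa$ are known for $\ell^p$ norms. They come from ellipsoid methods [20], nested bisection [13, 19], and centerpoints [8, 14]. Recent algorithms run in polynomial time for fixed $p<\infty$ [11, 12] and quasipolynomial time for $p=\infty$ [21].

All of these bounds grow with the dimension. Discretization can move the fixed point by $\kappa$ times the consistency error. For kernels of finite smoothness, the standard estimates therefore call for a dimension that is a power of $\kappa$. The usual analysis of two-grid methods [2] has the same difficulty with the coarse mesh. We know of no earlier $\kappa^{o(1)}$ bound for nonsmooth compact problems in general Banach spaces.

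We borrow several ideas. Discarding candidates by querying a centerpoint, whose existence follows from Brouwer's theorem, is from [8, 14]. The decomposition in the proof of Lemma 2.3 is the ball-growing construction of [3, 15]. Recursion through better conditioned regularized problems, with a similar trade-off between depth and branching, was used for linear systems in [10]. The new ingredients are a centerpoint lemma that depends on the size of a net of approximate fixed points rather than on a dimension, and a recursion in which such nets are affordable.

## 2. Compactness-based results for nonsmooth problems

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold. There is a deterministic method that, given $c$, $N$, any $u_0\in B$, and $\varepsilon\in(0,1)$, computes an $\varepsilon$-solution in at most*
$$
2^{\,C\sqrt{d\,L\log L}}\ \log(2/\varepsilon) \tag{2.1}
$$
*operations.*

The method is not given $K$ or a coarse space. It learns what it needs from the evaluations. When $B=X=V$ and $\Phi$ is the identity, all of its iterates lie in $u_0$ plus the span of earlier residuals, as Anderson iterates do.

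The plan is as follows. For a parameter $M$, we replace the map by a resolvent $T$ with the same fixed point and contractivity constant at most $1-1/(2M)$. An evaluation of $T$ is a problem of the same kind with $\kappa$ reduced by the factor $M$. Picard iteration would need order $M$ such evaluations, which gains nothing. However, the values of $T$ are approximate fixed points of the original map, and these have a net of size $M^{O(d)}$ that can be built without evaluating $T$ (section 2.1). A search on the net needs only $(d\log M)^{O(1)}$ evaluations of $T$ (section 2.2).

The maps that occur in the recursion have the form
$$
H(u)=(1-\omega)b+\omega G(u),\qquad b\in B,\quad 0\le\omega\le1. \tag{2.2}
$$

### 2.1. Nets of approximate fixed points

Let $Z\subset K$ be a nonempty set whose points have mutual distances greater than $1/4$, so that $|Z|\le N$. Given $H$ as in (2.2), $a\in B$, and $r_0>0$, put $r_j=2^{-j}r_0$ and
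$$
W_0=\{a\},\qquad W_{j+1}=\{(1-\omega)b+\omega\Phi(\Psi(w)+r_jz):\ w\in W_j,\ z\in Z\}.
$$
Then $W_j\subset B$ and $|W_j|\le N^j$.

**Lemma 2.2.** *Let $m\ge1$ and $v\in B$, with $\|v-a\|\le r_0$ and $\|H(v)-v\|\le r_m/2$. In $O(mN)$ operations one finds either $w\in W_m$ with $\|w-v\|\le r_m$, or $\zeta\in K$ with $\operatorname{dist}(\zeta,Z)>1/4$.*

*Proof.* Start with $w_0=a$. Suppose $j<m$, $w_j\in W_j$, and $\|v-w_j\|\le r_j$. Then $\zeta=(\Psi(v)-\Psi(w_j))/r_j$ lies in $K$. If $\operatorname{dist}(\zeta,Z)>1/4$, we stop. Otherwise we choose $z\in Z$ with $\|\zeta-z\|\le1/4$ and let $w_{j+1}$ be the point of $W_{j+1}$ formed from $w_j$ and $z$. Then
$$
\|v-w_{j+1}\|\le\|v-H(v)\|+r_j\|\zeta-z\|\le r_m/2+r_j/4\le r_{j+1}. \qquad\square
$$

If $Z$ is maximal among the admissible subsets of $K$, the second outcome cannot occur.

### 2.2. A centerpoint lemma

Fix $\tau>0$. We say that $y$ *objects* to the pair $(q,p)$ if
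$$
\|p-y\|>\|q-y\|-\tau .
$$

**Lemma 2.3.** *Let $Q$ and $Y$ be finite nonempty subsets of $B$, let $\ell>\log|Q|$ be an integer, and let $R:B\to B$ be nonexpansive. Suppose that $\eta>0$, $\tau\ge4\ell^2\eta$, and*

1. *$\|R(y)-y\|\le\eta$ for all $y\in Y$;*
2. *$\operatorname{dist}(R(\lambda q+(1-\lambda)q'),Q)\le\eta$ for all $q,q'\in Q$ and $\lambda\in[0,1]$.*

*Then there is $q\in Q$ such that, for every $p\in Q$, at least $|Y|/\ell$ points of $Y$ object to $(q,p)$.*

We call such a $q$ a *center* for $Y$.

*Proof.* Put $\beta=\ell\eta$. We first partition $Q$ into clusters and give each cluster one of $\ell$ colors, so that

- each cluster $S$ lies within distance $4(\ell-1)\beta$ of a point $q_S\in S$, and
- distinct clusters of the same color are more than $4\beta$ apart.

To construct one color, let $U$ be the set of points not yet colored. Pick $q\in U$ and let $U_i=\{x\in U:\|x-q\|\le4i\beta\}$. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$. Then $2^i\le|U_i|\le|Q|$, so $i\le\ell-1$. Make $U_i$ a cluster, remove $U_{i+1}$ from $U$, and repeat until $U$ is empty. This colors at least half of the uncolored points. Since $|Q|<2^\ell$, $\ell$ colors suffice.

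Now suppose that there is no center. For each cluster $S$ choose $p_S\in Q$ such that fewer than $|Y|/\ell$ points object to $(q_S,p_S)$.

Let $\Delta$ be the compact convex set of nonnegative weights $(t_S)$ whose sum over each color is at most 1. Fix $x_0\in Q$. For $t\in\Delta$ define
$$
x_i=R\Big(x_{i-1}+\sum_{S\text{ of color }i}t_S\,(p_S-x_{i-1})\Big),\qquad i=1,\dots,\ell, \tag{2.3}
$$
and set
$$
\phi_S(t)=\min\{1,\ \max\{0,\ 2-\operatorname{dist}(x_\ell,S)/\beta\}\}.
$$
By the separation of the clusters, at most one $\phi_S(t)$ is positive in each color. So $\phi$ is a continuous map of $\Delta$ into itself, and it has a fixed point $t$ by Brouwer's theorem. Use this $t$ in (2.3), write $x=x_\ell$, and call $S$ active if $t_S>0$.

Each color has at most one active cluster. Hence hypothesis 2, nonexpansiveness, and induction give $\operatorname{dist}(x_i,Q)\le i\eta$. In particular $\operatorname{dist}(x,Q)\le\beta$, so some cluster has weight 1. Let $i_0$ be its color.

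There are at most $\ell$ active clusters, so some $y\in Y$ objects to none of their pairs $(q_S,p_S)$. An active cluster satisfies $\|q_S-x\|\le2\beta+4(\ell-1)\beta$. Therefore
$$
\|p_S-y\|\le\|q_S-y\|-\tau\le\|x-y\|+(4\ell-2)\beta-\tau=:\gamma .
$$
Hypothesis 1 gives $\|R(w)-y\|\le\|w-y\|+\eta$ for all $w\in B$. So $\|x_{i_0}-y\|\le\gamma+\eta$, and for $i>i_0$,
$$
\|x_i-y\|\le\max\{\gamma,\|x_{i-1}-y\|\}+\eta .
$$
It follows that
$$
\|x-y\|\le\gamma+\ell\eta=\|x-y\|+(4\ell^2-\ell)\eta-\tau<\|x-y\|,
$$
a contradiction. $\square$

### 2.3. The algorithm and the proof of Theorem 2.1

Let $\mu\ge1$ be an integer with $M=2^\mu\ge d$. We choose $\mu$ at the end. Set
$$
k=6\mu+24,\quad h=2^{3-k},\quad \sigma=\frac h{128},\quad \ell=d(k+3),\quad \tau=\frac1{128M^2}.
$$
Since $k+3\le32M$, we have $\ell\le32M^2$, and so
$$
12\ell^2h\le\tau,\qquad 5h\le\tau,\qquad h\le\frac1{32M}. \tag{2.4}
$$

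The procedure `Halve` takes a map $H$ of the form (2.2) with Lipschitz constant at most $1-\delta$, where $0<\delta<1$. It also takes a point $a\in B$ within a known distance $\rho$ of the fixed point $y^*$ of $H$. Its task is to find a point within $\rho/2$ of $y^*$.

We describe it for $\rho=1$. The general case follows on replacing the norm of $X$ by $\|\cdot\|/\rho$, $\Psi$ by $\Psi/\rho$, and $\Phi$ by $\Phi(\rho\,\cdot)$. This leaves $K$ unchanged. The procedure uses three auxiliary constructions.

**The inexpensive map $R$.** For $w\in B$ let $w_0=w$ and $w_{i+1}=\sigma w+(1-\sigma)H(w_i)$. Define $R(w)=w_m$ with $m=\sigma^{-2}$. By induction, $R$ is nonexpansive and $R(y^*)=y^*$.

If $\|w-y^*\|\le10$, then every $w_i$ is within 10 of $y^*$, and $\|w_{m+1}-w_m\|\le20(1-\sigma)^m\le20\sigma$. Since $H(w_m)-w_m=(w_{m+1}-w_m)+\sigma(H(w_m)-w)$, we obtain
$$
\|H(R(w))-R(w)\|\le40\sigma\le h/2\qquad\text{if }\|w-y^*\|\le10. \tag{2.5}
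$$

**The expensive map $T$.** Suppose $s=M\delta\le\sigma$. For $q\in B$ let $T(q)$ be the fixed point of
$$
H_q(u)=sq+(1-s)H(u).
$$
The map $H_q$ has the form (2.2) and Lipschitz constant at most $1-s$. We have $T(y^*)=y^*$. Subtracting the equations for $T(q)$ and $T(q')$ gives
$$
\|T(q)-T(q')\|\le\frac{M}{M+1-s}\|q-q'\|\le\Big(1-\frac1{2M}\Big)\|q-q'\|. \tag{2.6}
$$
Also $H(T(q))-T(q)=s(H(T(q))-q)$, so
$$
\|H(T(q))-T(q)\|\le2\sigma\|q-y^*\|. \tag{2.7}
$$
When $\|T(q)-a\|\le8$, let $\tilde T(q)$ be the result of $2k$ successive calls of `Halve` for $H_q$, with $s$ in place of $\delta$, starting from $a$ with radius 8. If these calls are correct, then
$$
\|\tilde T(q)-T(q)\|\le8\cdot4^{-k}=h^2/8. \tag{2.8}
$$

**The routine `Locate`.** All calls share one list $Z$, which is initially $\{0\}$. `Locate`$(v)$ applies Lemma 2.2 with $r_0=8$ and $m=k$, so that $r_m=h$. In the first outcome it returns $w$. In the second it appends $\zeta$ to $Z$ and *interrupts*: all active calls are abandoned, and the current outermost call is restarted. There can be at most $N-1$ interrupts in the entire computation.

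The algorithm is as follows.

> **Halve**$(H,\delta,a)$
>
> 1. If $M\delta>\sigma$, return the result of $\lceil1/\delta\rceil$ Picard steps for $H$ from $a$.
> 2. Form $W_k$ with $r_0=8$, and set $Q=\{a\}\cup\{w\in W_k:\|w-a\|\le9\}$. While there are $q,q'\in Q$ and a multiple $\lambda\in[0,1]$ of $\sigma$ such that $R(\lambda q+(1-\lambda)q')$ is farther than $2h$ from $Q$, add that point to $Q$.
> 3. Set $Y=\{y\in Q:\ \|y-a\|\le2,\ \|R(y)-y\|\le3h\}$.
> 4. While $Y\ne\emptyset$:
>    - Find a center $q\in Q$ for $Y$ by exhaustive search.
>    - Set $p=$ `Locate`$(\tilde T(q))$.
>    - If $\|p-q\|\le1/(8M)$, return $q$.
>    - Delete from $Y$ all points that object to $(q,p)$.
> 5. Set $v_0=a$ and $v_{i+1}=\tilde T(v_i)$ for $0\le i<2Mk$. Call `Locate`$(v_{2Mk})$.

**Lemma 2.4.** *A call of `Halve` is either interrupted or returns a point within $1/2$ of $y^*$. A call that returns has made at most $\nu=2k\ell^2$ recursive calls, and any call makes at most $3M\nu$. Apart from its recursive calls, it uses at most $2^{Cdk}$ operations.*

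*Proof.* Each level of recursion multiplies $\delta$ by $M$, so the depth is finite and we may argue by induction from the deepest level. Step 1 is correct because $(1-\delta)^{1/\delta}<1/2$. Assume now that $M\delta\le\sigma$ and that the recursive calls are correct whenever they return.

*The set $Q$.* The initial points of $Q$ lie within 10 of $y^*$. This ball is preserved by $R$ and by convex combinations. So every added point lies within 11 of $a$ and, by (2.5), has residual at most $h/2$.

For counting purposes only, apply Lemma 2.2 with a maximal $Z$, $r_0=16$, and $m=k+1$. It shows that the added points are covered by $N^{k+1}$ balls of radius $h$. They are more than $2h$ apart, so there are at most $N^{k+1}$ of them. Step 2 therefore terminates, with
$$
|Q|\le1+N^k+N^{k+1}<2^\ell .
$$

The diameter of $Q$ is at most 20. Rounding $\lambda$ to a multiple of $\sigma$ therefore moves $R(\lambda q+(1-\lambda)q')$ by less than $h$. Hence both hypotheses of Lemma 2.3 hold with $\eta=3h$. By (2.4), a center exists in every pass through step 4.

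*Step 4 is well defined.* Some $y\in Y$ objects to $(q,a)$. So $\|q-y\|<2+\tau$, which gives $\|q-a\|\le5$ and $\|q-y^*\|\le6$. Then $\|T(q)-a\|\le7$, so (2.8) applies and $\|\tilde T(q)-a\|\le8$. By (2.7), the residual of $\tilde T(q)$ is at most $12\sigma+h^2/4\le h/2$.

Thus `Locate` is applicable. If it returns $p$, then $\|p-a\|\le9$, and
$$
p\in Q,\qquad\|p-T(q)\|\le2h. \tag{2.9}
$$
Each deletion removes at least the fraction $1/\ell$ of $Y$. Since $2^\ell(1-1/\ell)^{\ell^2}<1$, there are at most $\ell^2$ passes.

*The returned point is correct.* If $\|p-q\|\le1/(8M)$, then (2.4), (2.6), and (2.9) give
$$
\|q-y^*\|\le2M\|T(q)-q\|\le\tfrac14+4Mh\le\tfrac12 .
$$

*Points near $y^*$ are never deleted.* Suppose $y\in Q$ and $\|y-y^*\|\le3h/2$. Then $\|R(y)-y\|\le2\|y-y^*\|\le3h$ and $\|y-a\|\le2$, so $y$ belongs to the initial $Y$. In a pass that reaches the deletion,
$$
\|q-y^*\|\ge\tfrac12\|T(q)-q\|\ge\tfrac12\Big(\frac1{8M}-2h\Big)\ge\frac1{32M}.
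$$
By (2.6), $\|T(q)-y^*\|\le\|q-y^*\|-2\tau$. Hence
$$
\|p-y\|\le\|q-y\|-2\tau+5h\le\|q-y\|-\tau ,
$$
and $y$ does not object.

*Step 5 always interrupts.* By (2.6), (2.8), and induction,
$$
\|v_i-y^*\|\le\Big(1-\frac1{2M}\Big)^i+\frac{Mh^2}4\le2 .
$$
In particular $\|T(v_i)-a\|\le8$, as (2.8) requires. The last iterate $v$ satisfies $\|v-y^*\|\le e^{-k}+h/8\le h/4$. Its residual is at most $h/2$, so `Locate` is applicable.

If `Locate` returned a point $w$, that point would lie in $Q$ and within $5h/4$ of $y^*$. By the preceding paragraph, $Y$ could not have become empty. So `Locate` interrupts, unless a recursive call has already done so.

*Counting.* Step 4 makes at most $2k\ell^2=\nu$ recursive calls, and step 5 makes at most $4Mk^2\le2M\nu$. The remaining work is bounded by a fixed polynomial in $2^\ell$, $1/\sigma$, $N$, and $M$. This includes step 1, where $1/\delta<M/\sigma$. Each of these quantities is at most $2^{Cdk}$. $\square$

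*Proof of Theorem 2.1.* If $d\log L\ge L$, then $\kappa\le2^L\le2^{\sqrt{dL\log L}}$. In that case $\lceil\kappa\ln(2\kappa/\varepsilon)\rceil$ Picard steps give the result.

Assume $d\log L<L$, and choose
$$
\mu=\Big\lceil\sqrt{L\log L/d}\,\Big\rceil .
$$
Then $\mu\ge\log L$, so $M\ge L>d$, as required.

We may assume $F(u_0)\ne0$. Start with $H=G$, $\delta=1/\kappa$, $a=u_0$, and $\rho=\kappa\|F(u_0)\|$. Apply `Halve` until $n_0=\lceil\log(2\kappa/\varepsilon)\rceil$ outermost calls have returned, updating $a$ and halving $\rho$ after each return. By (1.1), the result is an $\varepsilon$-solution.

The depth of the recursion is at most $J=\lfloor L/\mu\rfloor$. Let $A=2^{Cdk}$ be the bound from Lemma 2.4. If a call returns, then all of its recursive calls have returned, so its total cost is at most $2A\nu^J$.

At an interrupt there are at most $J+1$ active calls, and each has completed at most $3M\nu$ recursive calls. An interrupted outermost call therefore costs at most $(J+1)(A+6MA\nu^{J+1})$. There are fewer than $N$ interrupts, so the total cost is at most
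$$
7(n_0+N)(J+1)\,MA\,\nu^{J+1}.
$$
Finally, $dk=O(d\mu)=O(\sqrt{dL\log L})$. Also $\log\nu=O(\log L)$, so
$$
J\log\nu=O(L\log L/\mu)=O\big(\sqrt{dL\log L}\big).
$$
Since $n_0\le L+\log(2/\varepsilon)$, this proves (2.1). $\square$

### 2.4. Nonexpansive maps

For nonexpansive maps, Halpern-type iterations reach a residual of order $\varepsilon$ in $O(1/\varepsilon)$ steps [18], and this is optimal in general [16]. Under Assumption 1.2 the exponent drops from 1 to 0.

**Corollary 2.5.** *Let $B$ be closed and convex, and let $G:B\to B$ be nonexpansive, satisfy Assumption 1.2, and have a fixed point $u^*$. Given $N$, $u_0\in B$, and $\varepsilon\in(0,1)$, one can compute $u$ with $\|F(u)\|\le6\varepsilon\|u_0-u^*\|$ in $2^{C\sqrt{dL\log L}}$ operations, where now $L=\log(4/\varepsilon)$.*

*Proof.* The map $\varepsilon u_0+(1-\varepsilon)G$ satisfies Assumptions 1.1 and 1.2 with $\kappa=1/\varepsilon$ and the same $\Psi$. Put $D=\|u_0-u^*\|$. The fixed point $y$ of this map satisfies $\|y-u^*\|\le D$, and so $\|F(y)\|=\varepsilon\|G(y)-u_0\|\le2\varepsilon D$. Theorem 2.1 gives $u$ with $\|u-y\|\le2\varepsilon D$. Then $\|F(u)\|\le\|F(y)\|+2\|u-y\|\le6\varepsilon D$. $\square$

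### 2.5. The maximum norm

In the maximum norm there is a simpler method with a better dependence on $\kappa$. It eliminates the oscillatory part of the unknown and then applies nested bisection, in the manner of [13, 19]. The point is that the number of levels of bisection does not depend on $c$.

Let $\Omega$ be partitioned into nonempty cells $\Omega_1,\dots,\Omega_n$, with characteristic functions $\chi_j$ and chosen points $x_j\in\Omega_j$. Let $X$ be a closed subspace of the bounded functions on $\Omega$ that contains each $\chi_j$.

**Theorem 2.6.** *Let $G:X\to X$ be a contraction in the maximum norm with known constant $c$. Suppose that, for all $u,v\in X$, the oscillation of $G(u)-G(v)$ on each cell is at most $\|u-v\|/2$. Then an $\varepsilon$-solution can be computed from any $u_0$ with at most $(CnL)^{n+1}\log(2/\varepsilon)$ evaluations of $G$.*

*Proof.* Write $|\cdot|$ for the maximum norm on coordinate vectors.

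*Reduction.* For $t\in\mathbb R^n$, the map
$$
u\mapsto G(u)+\sum_j\big(t_j-G(u)(x_j)\big)\chi_j \tag{2.10}
$$
is a contraction with constant $1/2$. Its fixed point $U(t)$ satisfies $U(t)(x_j)=t_j$ and
$$
\|U(t)-U(t')\|\le2|t-t'|,\qquad F(U(t))=\sum_j\lambda_j(t)\chi_j ,
$$
where $\lambda_j(t)=G(U(t))(x_j)-t_j$. For $t^*=(u^*(x_j))_j$ we have $U(t^*)=u^*$ and $\lambda(t^*)=0$.

We claim that for $t\ne t'$ there is an index $j$ with
$$
|t_j-t_j'|\ge\tfrac12|t-t'|,\qquad \operatorname{sign}(t_j-t'_j)\big(\lambda_j(t)-\lambda_j(t')\big)\le-|t-t'|/\kappa. \tag{2.11}
$$
Let $w=U(t)-U(t')$, so that $\|w\|\ge|t-t'|$. After exchanging $t$ and $t'$ if necessary, choose $j$ with $\sup_{\Omega_j}w=\|w\|$. On $\Omega_j$,
$$
w=G(U(t))-G(U(t'))-\big(\lambda_j(t)-\lambda_j(t')\big).
$$
So $w$ has oscillation at most $\|w\|/2$ there, and $t_j-t'_j=w(x_j)\ge\|w\|/2$. Taking the supremum over $\Omega_j$ in the same identity gives $\lambda_j(t)-\lambda_j(t')\le(c-1)\|w\|$. This proves (2.11).

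*Partial solutions.* For $y\in\mathbb R^{n-m}$, let $\xi_m(y)\in\mathbb R^n$ be the point whose last coordinates are $y$ and at which $\lambda_1=\dots=\lambda_m=0$. For two such points, the index in (2.11) exceeds $m$. Hence $\xi_m$ is unique and has Lipschitz constant 2.

Existence follows by induction from $\xi_0(y)=y$. The function $f(s)=\lambda_m(\xi_{m-1}(s,y))$ is continuous. For two values $s>s'$, the index in (2.11) must equal $m$, so
$$
f(s)-f(s')\le-(s-s')/\kappa. \tag{2.12}
$$
Thus $f$ has a zero $s^*$, and $\xi_m(y)=\xi_{m-1}(s^*,y)$.

*Bisection.* Let $a$ be the current iterate, and scale so that $\kappa\|F(a)\|=1$. Then $\|a-u^*\|\le1$. Put
$$
R_m=2^{n-m+1}-2,\qquad e_m=(13\kappa)^{m-n}/(4\kappa).
$$
We construct procedures $P_m$ that return $U(\xi_m(y))$ to within $e_m$ whenever $y$ is within $R_m$ of the last $n-m$ coordinates of $t^*$. The procedure $P_0$ iterates (2.10) from $a$, which takes $O(nL)$ steps.

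For $m\ge1$ we have $|s^*-t_m^*|\le2R_m$. So $s^*$ lies in the interval with midpoint $a(x_m)$ and radius $2R_m+1$. Every $s$ in this interval is within $R_{m-1}$ of $t_m^*$, so $P_{m-1}(s,y)$ may be called. Its output $u$ gives the approximation $F(u)(x_m)$ to $f(s)$, with error at most $2e_{m-1}$.

Bisect according to the sign of this approximation. By (2.12), $s^*$ stays within $2\kappa e_{m-1}$ of the current interval. After $O(nL)$ steps the interval has length at most $e_{m-1}$, and its midpoint $s$ satisfies $|s-s^*|\le3\kappa e_{m-1}$. Return $P_{m-1}(s,y)$. The error is at most $e_{m-1}+4|s-s^*|\le e_m$.

So $P_n$ uses $(CnL)^{n+1}$ evaluations and returns $u$ with $\|u-u^*\|\le\|F(a)\|/4$. By (1.1), this halves both the error and the residual. Repeating $\lceil\log(1/\varepsilon)\rceil$ times completes the proof. $\square$

## 3. Examples

### 3.1. Integral operators and substitution operators

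Let $g$ be the Green's function of $-d^2/dx^2$ on $[0,1]$ with zero boundary conditions, and consider
$$
G(u)(x)=\beta\Big(x,\int_0^1g(x,y)f(y,u(y))\,dy\Big). \tag{3.1}
$$
Here $\beta$ and $f$ are continuous and are Lipschitz in their second arguments, with constants $L_\beta,L_f>0$. Both may be nonsmooth. This form contains both orders of composition studied in [5]. Let $B=X$ be $C[0,1]$ or $L^p(0,1)$ with $1\le p\le\infty$, and assume that $G$ is a contraction on $X$.

Take $V=C[0,1]$, let $\Psi(u)$ be $L_\beta$ times the integral in (3.1), and let $\Phi(v)=\beta(\cdot,v/L_\beta)$. We have $g(0,y)=0$ and $|g(x,y)-g(x',y)|\le|x-x'|$. So every $\zeta\in K$ vanishes at 0 and has Lipschitz constant at most $\Lambda=L_\beta L_f$.

Let $m=\lceil16\Lambda\rceil$, and record the integers $\lfloor16\zeta(i/m)\rfloor$ for $0\le i\le m$. Consecutive entries differ by at most 1, so there are at most $3^m$ records. Two functions with the same record differ by at most $1/8$. Hence Assumption 1.2 holds with $N=3^m$, and the work in Theorem 2.1 is
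$$
2^{\,C\sqrt{(1+\Lambda)L\log L}}\ \log(2/\varepsilon).
$$
No condition is placed on the set where $\beta$ or $f$ fails to be differentiable.

The same estimate of $N$ holds for any quadrature rule with positive weights of sum at most 1, in the corresponding discrete norm. For discretizations that are contractions with constant $c$, the operation count is therefore mesh independent.

Now let $\beta(x,v)=v$, and suppose that $G$ is a contraction on the bounded Borel functions. The oscillation of $G(u)-G(v)$ on an interval $I$ is at most $L_f|I|\,\|u-v\|$. So Theorem 2.6 applies with $n=\lceil2L_f\rceil$ equal cells. This is the form of the nonsmooth Dirichlet problem in [5].

### 3.2. Bellman and Shapley operators

Let the state space $S$ and the action spaces $A_1,A_2$ be compact metric spaces, and define $G$ on $C(S)$ by
$$
G(u)(x)=\max_{a\in A_1}\min_{b\in A_2}\Big\{r(x,a,b)+c\int_Su(y)\,P(dy\mid x,a,b)\Big\}.
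$$
Assume that $r$ is continuous and that the transition probabilities $P$ are continuous in total variation.

Take $V=C(S\times A_1\times A_2)$, let $\Psi(u)$ be the integral term, and let $\Phi(v)=\max_a\min_b(r+v)$. Then $K$ lies in a bounded equicontinuous set that depends only on $P$. By the Arzelà–Ascoli theorem, $N$ can be chosen independently of the rewards and the discount factor. For fixed $P$, Theorem 2.1 needs $(1-c)^{-o(1)}$ operations per digit as $c\to1$. Value iteration needs order $(1-c)^{-1}$ in the worst case. No mixing or ergodicity condition is used.

## 4. Conclusions

For contractions that factor through a map with totally bounded difference quotients, the work per digit is subpolynomial in $1/(1-c)$ in every Banach space. Differentiability plays no role. In the maximum norm, under an oscillation condition on a finite partition, the number of evaluations is polylogarithmic.

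The constants in Theorem 2.1 are far too large for computation, and we have not shown that (2.1) is optimal. It remains open whether a polylogarithmic bound holds in every Banach space, and whether a method as inexpensive per step as Anderson acceleration can have a comparable guarantee.
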